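# Gauss's Inequality for Cascaded Relay Channels: A Dimension-Free Bound for Independent Unimodal Sources at Small Outage Levels

Claude

*Autonomous unpublished manuscript*

**Abstract** – We consider a relay network in which every hop is uncertain and only the first- and second-order moments of the channels are known. For one real random variable, unimodality improves Chebyshev's bound by Gauss's factor $4/9$. Under the usual multivariate notion of unimodality, this gain vanishes as the network grows. We show that it is restored when the channels are driven by independent unimodal sources. Specifically, let $f$ be a vector-valued multi-affine function of degree $d$ in any number of independent symmetric unimodal real variables. We prove that $\mathbb P(|f|\ge1)\le\frac49\mathbb E|f|^2$ whenever $\mathbb E|f|^2$ is below a positive threshold that depends only on $d$ and that we do not compute. The result extends, with the optimal constant, to $\alpha$-unimodal vector sources for every $\alpha\ge1$. Without symmetry the exact inequality can fail, but it remains true to first order. Under these assumptions, every sufficiently small mean-covariance bound for a cascaded channel shrinks by Gauss's factor, which yields semidefinite safe approximations of outage constraints with unimodal uncertainty in both hops. For aggregate interference over independent links, with second-hop channels that are 2-unimodal about zero, we obtain the optimal factor $1/2$ at all outage levels up to $1/4$.

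**Index Terms** – Gauss inequality, unimodality, distributional uncertainty, polynomial chaos, relay beamforming

## I. INTRODUCTION

Amplify-and-forward relays that share spectrum with a cellular system must serve a distant receiver while limiting their interference to cellular users. Both requirements depend on products of the channels in two hops, and neither hop is known precisely. A robust design therefore needs tail bounds for products of uncertain channels.

Three kinds of uncertainty models are relevant here. The *stochastic model* fixes the distribution. For example, Gaussian errors in both hops are treated in [2]. The *distributionally robust (DRO) model* fixes only the mean and covariance, and leads to generalized Chebyshev bounds computed by semidefinite programs [3], [4]. The *unimodal distributionally robust (UDR) model*, which Gong, Wu, So, and Huang [1] brought to relay beamforming, also requires the channel vector to be $\alpha$-unimodal. Its purpose is to obtain, for vector channels, the kind of gain that the Gauss and Vysochanskij–Petunin inequalities give in one dimension [5].

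Two difficulties remain after [1]. First, it handles unimodal uncertainty in the second hop only. Its Section IV-B leaves open a tractable approximation when all channels are unimodal.

Second, the gain disappears in large networks. For an $\alpha$-unimodal vector and an ellipsoid centered at the mode, Chebyshev's bound improves by the factor

$$c_\alpha=\Big(\frac{2}{2+\alpha}\Big)^{2/\alpha},\qquad c_1=\frac49,\quad c_2=\frac12;$$

see [7]. This factor is sharp, and the recent paper [9] gives a direct proof and the history. A bounded density in $n$ real dimensions requires $\alpha\ge n$, and $c_n\to1$. The exact results for polyhedra [8] and half-spaces [10] also use the index of the whole vector.

Independence has been exploited for scalar sums, as in the proof of Samuels' conjecture [11] and in Gaussian tail bounds for self-normalized sums of symmetric unimodal variables [12]. We know of no earlier result that retains Gauss's constant for vector-valued polynomials in arbitrarily many variables. This paper gives one. Its contributions are the following.

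1) *A dimension-free Gauss inequality:* Unimodality indices add when independent vectors are stacked (cf. [1, Proposition 1]). We show that small tail probabilities of multi-affine functions of bounded degree are nevertheless governed by the index of a *single* source. For $\alpha\ge1$, the constant $c_\alpha$ holds exactly for symmetric sources and to first order in general (Theorem 1).

2) *Unimodal uncertainty in both hops:* For independent symmetric sources and small $\eta$, a DRO constraint at level $\eta/c_\alpha$ guarantees outage at most $\eta$. The means and the linear mixing within each hop are arbitrary (Proposition 1). For the interference constraint of [1] with independent links and modes at zero, symmetry is unnecessary and the range $\eta\le1/4$ is explicit (Theorem 2).

3) *Sharpness:* The constant is optimal. The exact inequality can fail without symmetry, for small $\alpha$, or without a bound on the degree (Proposition 2).

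Section II describes the model, Section III states the bounds, and Section IV examines their sharpness. Section V concludes, and the longer proofs are in the Appendix.

## II. PROBLEM SETUP AND PRELIMINARIES

### A. Signal Model

We use the network of [1], with $N$ relays and beamformer $\mathbf w\in\mathbb C^N$. The first-hop channel is $\mathbf h$. The second-hop channels to the receiver and to a cellular user are $\mathbf g$ and $\mathbf z$. With $\circ$ denoting the entrywise product, the signal-to-noise ratio and the aggregate interference are

$$\mathrm{SNR}=\frac{|\mathbf g^H(\mathbf w\circ\mathbf h)|^2}{1+|\mathbf g\circ\mathbf w|^2},\qquad \phi=\sum_{n=1}^N|w_n|^2(1+|h_n|^2)|z_n|^2 .$$

Throughout, $|\cdot|$ is the Euclidean norm, and complex spaces are regarded as real ones. Given targets $\rho$, $\bar\phi$ and $\eta$, the outage constraints are

$$\mathbb P(\mathrm{SNR}\le\rho)\le\eta,\qquad \mathbb P(\phi\ge\bar\phi)\le\eta. \tag{1}$$

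Each further cellular user adds a constraint of the second type.

### B. Unimodal Sources

Let $T$ satisfy $\mathbb P(T\le t)=t^\alpha$ on $[0,1]$. Let $V=\pm T$, with an independent fair sign.

**Definition 1 ($\alpha$-Unimodality [6]):** *A random vector $X$ is $\alpha$-unimodal about $\bar x$ if it has the law of $\bar x+TY$ for some $Y$ independent of $T$. It is also symmetric if $X-\bar x$ and $\bar x-X$ have the same law, in which case $X$ has the law of $\bar x+VY$.*

This is the notion used in [1] and [8]. A real variable is unimodal in the usual sense exactly when it is 1-unimodal. A complex variable whose density is non-increasing along rays from its mode is 2-unimodal.

Put
$$c=c_\alpha,\qquad b=c^{-1/2}>1,\qquad \theta=\mathbb ET^2=\frac{\alpha}{\alpha+2}.$$
Gauss's inequality for one source amounts to

$$\psi(r)\triangleq c\theta r^2-\mathbb P(Tr\ge1)=c\theta r^2-(1-r^{-\alpha})_+\ge0. \tag{2}$$

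Indeed, $\psi(r)=c\theta r^2$ for $r\le1$. For $r\ge1$ we have $\psi(r)\ge c\theta(r-b)^2$, because $\psi(b)=\psi'(b)=0$ and $\psi''\ge2c\theta$ there.

A product of two independent copies of $T$ obeys a strictly better bound:

$$\mathbb P(T_1T_2r\ge1)\le c'\theta^2r^2\quad\text{for all }r\ge0,\text{ with some }c'<c. \tag{3}$$

To see this, note that the ratio of the left side to $\theta^2r^2$ is continuous, vanishes for $r\le1$, and tends to zero at infinity. It is everywhere below $c$, since $c\theta^2r^2-\mathbb P(T_1T_2r\ge1)=\mathbb E\psi(T_2r)>0$ for $r>0$.

### C. Cascaded Uncertainty

A *source* is a random vector with finite second moment.

**Definition 2 (Multi-Affine Map):** *A map of the sources $X_1,\dots,X_m$ into a Euclidean space is multi-affine of degree at most $d$ if it is a sum of terms, each constant or multilinear in at most $d$ distinct sources.*

In our channel model the sources are independent and $\alpha$-unimodal. The channel $\mathbf h$ is an affine function of one group of sources, and $(\mathbf g,\mathbf z)$ is an affine function of a disjoint group. The affine maps need not be known, and the entries within a hop may be correlated.

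Let $\mathbf v$ stack the real and imaginary parts of $\mathbf g$, $\mathbf z$, $\mathbf g^*\circ\mathbf h$ and $\mathbf z^*\circ\mathbf h$, followed by the entry 1. Then $\mathbf v$ is multi-affine of degree at most 2. The matrix $\mathbf\Sigma=\mathbb E[\mathbf v\mathbf v^T]$ is determined by the first- and second-order moments of the two hops. In the same way, a cascade of $d$ independent hops gives degree $d$.

## III. GAUSS'S INEQUALITY FOR CASCADED CHANNELS: BOUNDS AND FORMULATIONS

### A. The Dimension-Free Inequality

**Theorem 1:** *For every $\alpha\ge1$ and integer $d\ge1$, there are $\varepsilon_0>0$ and $C<\infty$, depending only on $\alpha$ and $d$, with the following property. Let $X_1,\dots,X_m$ be independent $\alpha$-unimodal sources with arbitrary modes and dimensions. Let $f$ be a multi-affine map of them of degree at most $d$, and put $\varepsilon=\mathbb E|f|^2$.*

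*(a) If the sources are symmetric and $\varepsilon\le\varepsilon_0$, then*
$$\mathbb P(|f|\ge1)\le c_\alpha\,\varepsilon. \tag{4}$$

*(b) With or without symmetry,*
$$\mathbb P(|f|\ge1)\le c_\alpha\,\varepsilon+C\varepsilon^{1+1/(3d+3)}. \tag{5}$$

The proof is given in Appendices A–C. Appendix A shows that, outside a negligible event, a large value of $f$ is nearly proportional to one of the radial variables $T_i$. This gives (5).

Removing the error term requires more, because a single source can attain equality in (2) and leave no slack. Appendix B shows that two such sources acting together always leave strictly positive slack, whatever their directions and their product term. For $\alpha=1$, this step reduces to $\pi>3$. Appendix C then charges every remaining error to a much more probable configuration that has slack.

Theorem 1 applies to arbitrary events. For a random vector $\mathbf x$ and a Borel set $E$, the generalized Chebyshev bound is

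$$\mathrm{Ch}(E)=\inf\{\mathbb E\,q(\mathbf x):\ q\text{ a polynomial of degree at most 2},\ q\ge\mathbf 1_E\}.$$

It depends only on the mean and covariance of $\mathbf x$.

**Corollary 1:** *Let $\mathbf x$ be multi-affine of degree at most $d$ in independent symmetric $\alpha$-unimodal sources, where $\alpha\ge1$. Then every Borel set $E$ with $\mathrm{Ch}(E)<\varepsilon_0$ satisfies*
$$\mathbb P(\mathbf x\in E)\le c_\alpha\,\mathrm{Ch}(E).$$

Indeed, every admissible $q$ is nonnegative, so $q(\mathbf x)=|\mathbf A\mathbf x+\mathbf a|^2$ for some $\mathbf A$ and $\mathbf a$. Apply (4) to $f=\mathbf A\mathbf x+\mathbf a$ and take the infimum.

### B. Robustness against Unimodal Uncertainty in Both Hops

Each outage event in (1) has the form $\{\mathbf v^T\mathbf\Phi(\mathbf W)\mathbf v\ge0\}$, where the real symmetric matrix $\mathbf\Phi$ is affine in $\mathbf W=\mathbf w\mathbf w^H$. Let $\mathbf e$ be the last coordinate vector.

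**Proposition 1:** *Consider the model of Section II-C with symmetric sources and $\alpha\ge1$, and let $\eta\le c_\alpha\varepsilon_0(\alpha,2)$. The outage probability is at most $\eta$ whenever there are $\mathbf M$ and $\nu>0$ such that*

$$\mathbf M\succeq\mathbf 0,\qquad \mathbf M\succeq\mathbf\Phi(\mathbf W)+\nu\,\mathbf e\mathbf e^T,\qquad \mathrm{Tr}(\mathbf\Sigma\mathbf M)\le\nu\eta/c_\alpha. \tag{6}$$

For the proof, take $f=\nu^{-1/2}\mathbf M^{1/2}\mathbf v$. Then $|f|\ge1$ on the outage event and $\mathbb E|f|^2\le\eta/c_\alpha$, so (4) applies.

Conditions (6) are linear matrix inequalities in $(\mathbf W,\mathbf M,\nu)$. They are the usual DRO conditions [4], [1, Proposition 2], written for the cascaded vector and with the risk budget multiplied by $1/c_\alpha$. Without symmetry, (5) permits any budget $\tilde\eta$ with $c_\alpha\tilde\eta+C\tilde\eta^{10/9}\le\eta$. For channels driven by independent sources, this supplies the tractable two-hop approximation sought in [1].

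### C. An Explicit Range for Aggregate Interference

When the links are independent and the second-hop modes are at zero, the interference constraint can be treated directly.

**Theorem 2:** *Let $h_1,\dots,h_N,z_1,\dots,z_N$ be independent with finite second moments, and let each $z_n$ be 2-unimodal about zero. If*
$$\mu\triangleq\frac1{\bar\phi}\sum_{n=1}^N|w_n|^2\,(1+\mathbb E|h_n|^2)\,\mathbb E|z_n|^2\le\frac12,$$
*then $\mathbb P(\phi\ge\bar\phi)\le\mu/2$. The supremum of this probability over all such laws with the given $\mathbb E|h_n|^2$ and $\mathbb E|z_n|^2$ is at least $1-e^{-\mu/2}$.*

The proof is in Appendix D. The case $N=1$ is the known halving of Markov's inequality for a non-increasing density; see, e.g., [13].

Thus, for $\eta\le1/4$, the constraint $\mu\le2\eta$ is safe, and it is linear in $\mathbf W$. It allows twice the interference power that Markov's inequality allows, for every $N$. The range includes the level $\eta=0.2$ used in [1]. By comparison, treating $\mathbf z$ as one $2N$-unimodal vector gives the factors $c_{2N}\approx0.63$, $0.79$ and $0.92$ for $N=3$, $10$ and $50$.

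## IV. SHARPNESS RESULTS

**Proposition 2:**

*(a) Equality holds in (4) for some symmetric source at every sufficiently small $\varepsilon$.*

*(b) Without symmetry, (4) can fail at arbitrarily small $\varepsilon$, even for $\alpha=d=1$.*

*(c) With symmetry, (4) can fail at arbitrarily small $\varepsilon$ for $\alpha=1/2$ and $d=1$.*

*(d) No positive threshold $\varepsilon_0$ works for all $d$.*

*Proof:* Call $c\,\mathbb E|f|^2-\mathbb P(|f|\ge1)$ the slack. Let $Y_1,Y_2$ be independent, each equal to $b$ with probability $p$ and to zero otherwise. Since $\psi(0)=\psi(b)=0$, the choice $f=V_1Y_1$ proves (a). For the same reason, only the event $Y_1=Y_2=b$ contributes to the slack in the next two examples.

For (b), take $f=T_1Y_1u_1+T_2Y_2u_2$, where $u_1,u_2$ are unit vectors at angle $2\pi/3$. On that event the second moment is $15/16$. The region $\{s,t\ge0:s^2-st+t^2<1\}$ lies in $[0,3/2]^2$ and has area $2\pi/(3\sqrt3)$. Hence the slack is
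$$p^2\Big(\frac{8\pi}{27\sqrt3}-\frac7{12}\Big)<0.$$

For (c), take $f=(V_1Y_1,V_2Y_2)$. A beta integral gives the slack
$$\frac{16p^2}{25}\Big(\frac{\Gamma(5/4)^2}{\Gamma(3/2)}-\frac{15}{16}\Big),$$
which is negative because the ratio of gamma functions is $0.927\ldots$.

For (d), fix $\varepsilon_0>0$ and a standard Gaussian variable $\zeta$. Choose $\kappa>1$ with $c\kappa^2<1$, and a set $S$ with $0<\kappa^2\,\mathbb P(\zeta\in S)<\varepsilon_0$. A polynomial $P$ sufficiently close to $\kappa\mathbf 1_S$ in Gaussian $L^2$ satisfies $\mathbb EP(\zeta)^2<\varepsilon_0$ and $\mathbb P(|P(\zeta)|>1)>c\,\mathbb EP(\zeta)^2$.

Expand $P$ in monic Hermite polynomials. Replace the $k$-th one by $k!\,(m\theta)^{-k/2}$ times the $k$-th elementary symmetric polynomial of $V_1,\dots,V_m$. The resulting multi-affine functions converge in law to $P(\zeta)$ as $m\to\infty$ [17], and their second moments converge by orthogonality. They therefore violate (4) for large $m$. ∎

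## V. CONCLUSION

For independent symmetric $\alpha$-unimodal sources with $\alpha\ge1$, Gauss's constant survives linear mixing and any fixed number of cascaded hops at small outage levels, uniformly in the size of the network. Without symmetry it survives to first order. In this regime, unimodality can be exploited by enlarging the risk budget of an ordinary DRO constraint.

The threshold in Theorem 1 is not computed, and the proof would give a very small value. Theorem 2 provides a practical range for aggregate interference. A comparable range for general two-hop outage events remains to be found.

## APPENDIX

In Appendices A–C, $\alpha\ge1$. The positive constants $C$ and $\gamma$ depend only on $\alpha$ and $d$, and may change from line to line.

### A. Proof of Theorem 1(b)

Write $X_i=\bar x_i+T_iY_i$ and $\Omega_i=(T_i,Y_i)$. Let $\mathbb E_i$ denote integration over $\Omega_i$. Every square-integrable function $G$ of $(\Omega_i)$ has the orthogonal Hoeffding decomposition $G=\sum_AG_A$. Here $G_A$ depends only on $\Omega_A=(\Omega_i)_{i\in A}$, and $\mathbb E_iG_A=0$ for $i\in A$.

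We use the standard estimate

$$\mathbb E\Big|\sum_{|A|\le d}G_A\Big|^4\le144^d\,\mathbb E\Big(\sum_{|A|\le d}|G_A|^2\Big)^2. \tag{7}$$

To obtain it, apply the symmetrization inequality $\mathbb E|a+Z|^4\le\mathbb E|a\pm2Z|^4$, valid for centered $Z$ and a fair sign, in each coordinate. Then apply Bonami's inequality: $\mathbb EP^4\le9^d(\mathbb EP^2)^2$ for polynomials of degree at most $d$ in independent fair signs. The latter extends to vector coefficients by Minkowski's inequality. See [16, Chs. 9–10].

The component $f_A$ is multilinear in $(X_i-\mathbb EX_i)_{i\in A}$ and vanishes for $|A|>d$. For $|B|\le d$, define
$$e_B=\sum_{A\supseteq B}\mathbb E\big[|f_A|^2\,\big|\,Y_B\big].$$
Then $e_\emptyset=\varepsilon$ and $\sum_B\mathbb Ee_B\le2^d\varepsilon$. Controlling a polynomial through such conditional expectations follows Kim and Vu [14]. Step 1 below adapts the level-$d$ argument for global functions of Keevash, Lifshitz, Long, and Minzer [15].

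**Lemma 1:** *Let $0<\delta\le1/8$ and $\varepsilon\le\delta^{d+1}$. Then*
$$\mathbb P(|f|\ge1)\le(c+C\delta^{1/3})\varepsilon.$$
*If, in addition, the sources are symmetric and $e_{\{i\}}\le\delta^d$ almost surely for every $i$, then $c$ can be replaced by the constant $c'$ of (3).*

*Proof:* Put $\tau_k=\delta^{d+1-k}$. Call a set $B$ with $|B|\le d$ *heavy* if $e_B>\tau_{|B|}$. This is determined by $Y_B$, and the empty set is never heavy. Let $\mathcal H$ be the event that some set is heavy.

For $I\subseteq B$, put $f^{B,I}=\sum_{A:\,A\cap B=I}f_A$. Its terms are conditionally orthogonal given $\Omega_B$, so

$$\mathbb E\big[|f^{B,I}|^2\,\big|\,Y_B\big]\le e_I. \tag{8}$$

*Step 1: No heavy set.* Let $\mathcal G=\{|f|\ge1\}\setminus\mathcal H$. We claim that

$$\mathbb P(\mathcal G\mid\Omega_B)\le C\delta\qquad(|B|\le d). \tag{9}$$

If $B$ has a heavy subset, the left side is zero. Otherwise, (8) gives $\mathbb E[|f|^2\mid Y_B]\le4^d\delta$. Now $f$ is affine in each $T_i$, and $\sup_{0\le t\le1}|a+ta'|^2\le C\,\mathbb E|a+Ta'|^2$. Hence $\mathbb E[|f|^2\mid\Omega_B]\le C\delta$, and Markov's inequality gives (9).

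Let $G=\mathbf 1_{\mathcal G}f/|f|$ and $H=\sum_{|A|\le d}G_A$. We have $\sum_{A\supseteq B}G_A=\prod_{i\in B}(1-\mathbb E_i)G$. Conditional orthogonality, Jensen's inequality and (9) therefore give
$$\sum_{A\supseteq B}\mathbb E\big[|G_A|^2\,\big|\,\Omega_B\big]\le2^d\sum_{I\subseteq B}\mathbb P(\mathcal G\mid\Omega_I)\le C\delta.$$
Expand the square in (7) over pairs $(A,A')$. For each $A$, condition on $\Omega_A$ and group the sets $A'$ by $A\cap A'$. The last display then yields $\mathbb E|H|^4\le C\delta\,\mathbb E|H|^2$.

By Hölder's inequality,
$$\mathbb E|H|^2=\mathbb E\langle H,G\rangle\le(\mathbb E|H|^4)^{1/4}\,\mathbb P(\mathcal G)^{3/4},$$
so $\mathbb E|H|^2\le C\delta^{1/3}\mathbb P(\mathcal G)$. Finally,
$$\mathbb P(\mathcal G)\le\mathbb E\langle f,G\rangle=\mathbb E\langle f,H\rangle\le(\varepsilon\,\mathbb E|H|^2)^{1/2}.$$
It follows that $\mathbb P(\mathcal G)\le C\delta^{1/3}\varepsilon$.

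*Step 2: A minimal heavy set.* Fix a nonempty $B$ and let $i$ be its smallest element. Put $\mu_i=\mathbb E[T_iY_i]$. Then $f^{B,B}=L(T_iY_i-\mu_i)$ for a random linear map $L$ independent of $\Omega_i$. Set
$$M_B=T_iL(Y_i),\qquad Z_B=f-M_B=-L(\mu_i)+\sum_{I\subsetneq B}f^{B,I}.$$

Every linear functional $\ell$ satisfies
$$\operatorname{Var}\ell(X_i)\ge\operatorname{Var}(T)\,\mathbb E\,\ell(Y_i)^2\ge\operatorname{Var}(T)\,\ell(\mu_i)^2.$$
Thus $|L(\mu_i)|^2\le C\,\mathbb E_i|f^{B,B}|^2$, and so $\mathbb E[|L(\mu_i)|^2\mid Y_B]\le Ce_{B\setminus\{i\}}$. Together with (8), this shows that $\mathbb E[|Z_B|^2\mid Y_B]\le C\tau_{|B|-1}$ whenever $B$ is an inclusion-minimal heavy set.

On $\mathcal H$, choose a minimal heavy set $B$ as a function of $Y$ alone, and put $(M,Z)=(M_B,Z_B)$. Off $\mathcal H$, put $M=Z=0$. By Markov's inequality for $e_B$,
$$\mathbb E|Z|^2\le C\sum_{B\ne\emptyset}\frac{\mathbb Ee_B}{\tau_{|B|}}\,\tau_{|B|-1}\le C\delta\varepsilon.$$
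Consequently $\mathbb E|M|^2\le(1+C\sqrt\delta)\varepsilon$.

Apply (2) conditionally on $Y$ and on all radial variables except the selected $T_i$. For $\lambda=\delta^{1/3}$, this gives
$$\mathbb P(\{|f|\ge1\}\cap\mathcal H)\le\frac{c\,\mathbb E|M|^2}{(1-\lambda)^2}+\frac{\mathbb E|Z|^2}{\lambda^2}\le(c+C\delta^{1/3})\varepsilon.$$

Under the additional assumptions, all $\mu_j$ vanish and every heavy set has at least two elements. Then $M$ equals $T_iT_j$ times a vector involving neither factor, for some $j\ne i$ in $B$. Hence (3) can be used in place of (2). ∎

For $0<\varepsilon\le8^{-d-1}$, take $\delta=\varepsilon^{1/(d+1)}$ to obtain (5). For other $\varepsilon$, use Markov's inequality and enlarge $C$. ∎

### B. Local Inequalities

Let $J$ be a finite set, and let $F(v)=\sum_{B\subseteq J}v_Ba_B$, where $v_B=\prod_{i\in B}v_i$ and the $a_B$ are fixed vectors. Write $a_i=a_{\{i\}}$. With independent copies $V_i$ of $V$, define the slack
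$$D(F)=c\,\mathbb E|F(V)|^2-\mathbb P(|F(V)|\ge1)\ge-1.$$
Note that $\mathbb E|F(V)|^2=\sum_B\theta^{|B|}|a_B|^2$.

**Lemma 2:** *There are $\gamma,C>0$ such that, for all vectors $z,y,y_1,y_2,u$:*

*(i) $D(z+v_1y)\ge\gamma\min\{1,|y|^2,(|y|^2-b^2)^2\}-C|z|^2$.*

*(ii) $D(z+v_1y_1+v_2y_2+v_1v_2u)\ge\gamma$ whenever $|z|^2$, $(|y_1|^2-b^2)^2$ and $(|y_2|^2-b^2)^2$ are at most $\gamma$.*

*Proof:* We begin with a chord computation. Let $|z|<1$ and $r=|y|\ge1$. Put $t=|\langle z,y\rangle|/r$ and $\ell=(1-|z|^2+t^2)^{1/2}$, so that $t<\ell\le1$. The line through $z$ in direction $y$ leaves the unit ball at distances $\ell-t$ and $\ell+t$ from $z$. Hence
$$\mathbb P(|z+Vy|<1)=\frac{(\ell-t)^\alpha+\min\{\ell+t,r\}^\alpha}{2r^\alpha}.$$
If $\ell+t\le r$, the arithmetic-geometric mean inequality gives

$$\mathbb P(|z+Vy|<1)\ge(1-|z|^2)^{\alpha/2}\,r^{-\alpha}. \tag{10}$$

Suppose that $1\le\alpha\le2$ and $r^\alpha\ge1+\alpha/4$. Then (10) also holds when $\ell+t>r$. Indeed, with $s=t/\ell$, Bernoulli's inequalities give
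$$2(\ell^2-t^2)^{\alpha/2}-(\ell-t)^\alpha\le\ell^\alpha(1+\alpha s-\alpha s^2)\le1+\alpha/4.$$
Moreover, shortening $y$ can only increase the probability, because the ball is convex. Thus, for $1\le\alpha\le2$ and all $z,y$,

$$\mathbb P(|z+Vy|<1)\ge\frac{(1-|z|^2)_+^{\alpha/2}}{\max\{|y|^\alpha,\,1+\alpha/4\}}. \tag{11}$$

*(i)* Since $D\ge-1$, it suffices to treat $|z|$ below a small constant. Put $r=|y|$ and $r_1=(1+b)/2$.

- If $r\le1/2$, the tail probability is zero and $D\ge c\theta r^2$.
- If $1/2\le r\le r_1$, the tail probability is at most $\mathbb P(Tr\ge1-|z|)$. Hence $D\ge\psi(r)-C|z|$, which is bounded below by a positive constant.
- If $r\ge r_1$, then $\ell+t\le1+|z|\le r$, and (10) gives $D\ge\psi(r)-\alpha|z|^2$.

The lower bounds on $\psi$ following (2) complete the proof of (i).

*(ii)* Call the map $F$. Its four coefficients may be taken in $\mathbb R^4$. By Fatou's lemma, $D(F)$ is lower semicontinuous in them, and $D(F)\ge c\theta^2|u|^2-1$. By compactness, it suffices to prove $D(F)>0$ when $z=0$ and $|y_1|=|y_2|=b$. In that case,

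$$D(F)=2\theta-1+c\theta^2|u|^2+\mathbb P(|F(V)|<1). \tag{12}$$

If $\alpha>2$, then $2\theta>1$ and we are done. Let $1\le\alpha\le2$ and $\beta=\alpha/2$. We condition on $V_2=\pm t$ and apply (11) with base point $\pm ty_2$ and direction $y_1\pm tu$.

Put $s=t|u|/b$. The two values of $|y_1\pm tu|^2/b^2$ are $1+s^2\pm2k$, for some $0\le k\le s$. We use the inequalities
$$x^{-\alpha/2}\ge1-\frac\alpha2(x-1),\qquad \frac{b^\alpha}{1+\alpha/4}\ge1+\frac\alpha6.$$
They show that the average over both signs of $b^\alpha/\max\{|y_1\pm tu|^\alpha,1+\alpha/4\}$ is at least
$$1-\frac\alpha2s^2-\frac\alpha2\Big(s-\frac16\Big)_+\ \ge\ 1-\frac{5\alpha}4s^2.$$

Direct integration gives $\mathbb E[T^2\mathbf 1_{\{T\le1/b\}}]=\theta b^{-\alpha-2}$ and
$$\mathbb E(1-b^2T^2)_+^{\alpha/2}=b^{-\alpha}\Lambda,\qquad\text{where }\Lambda=\frac{\Gamma(1+\beta)^2}{\Gamma(1+2\beta)}.$$
Therefore
$$\mathbb P(|F(V)|<1)\ge b^{-2\alpha}\Lambda-\frac{5\alpha}4\,\theta\,b^{-2\alpha-4}|u|^2.$$

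The subtracted term is at most $c\theta^2|u|^2$. This amounts to $5\le(\alpha+2)b^2$, which holds because $b^2=(1+\beta)^{1/\beta}\ge2$. Since $b^\alpha=1+\beta$, (12) now yields
$$D(F)\ge\frac{\Lambda-(1-\beta^2)}{(1+\beta)^2}.$$
Finally, Euler's product and $\beta\ge1/2$ give
$$\Lambda=\prod_{n\ge1}\Big(1-\frac{\beta^2}{(n+\beta)^2}\Big)\ge1-\beta^2\sum_{n\ge1}\frac1{(n+\beta)^2}>1-\frac{\beta^2}{\beta+1/2}\ge1-\beta^2.\qquad∎$$

To treat any number of variables, we attach a weight to each $B\subseteq J$:
$$\sigma_B(F)=\min\Big\{1,\ |a_B|^2,\ \min_{i\in B}(|a_i|^2-b^2)^2\Big\}+\mathbf 1_{\{|B|=2\}}\min\Big\{1,\ \min_{i\in B}|a_i|^2\Big\}.$$
In particular, $\sigma_\emptyset=\min\{1,|a_\emptyset|^2\}$. The weight $\sigma_B$ lies in $[0,2]$ and depends only on the coefficients indexed by subsets of $B$. If $F$ has degree at most $d$, then $\sigma_B=0$ for $|B|>\max\{d,2\}$.

**Lemma 3:** *If $J\ne\emptyset$ and $F$ has degree at most $d$, then*
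$$D(F)\ge\gamma\,\sigma_J(F)-C\sum_{B\subsetneq J}\sigma_B(F),$$
*with constants independent of $|J|$.*

*Proof:* Let $s$ be the sum on the right. Since $D\ge-1$ and $\sigma_J\le2$, we may assume that $s$ is below a small constant. Then $|a_\emptyset|^2\le s$, and the case $|J|=1$ follows from Lemma 2(i).

Let $|J|\ge2$. Since $\sigma_{\{i\}}\le s$, each $i\in J$ is of exactly one of two types: *null*, meaning $|a_i|^2\le s$, or *critical*, meaning $(|a_i|^2-b^2)^2\le s$.

Suppose that $B\subsetneq J$ has only null elements. All entries of the first minimum in $\sigma_B$, other than $|a_B|^2$, then exceed $s$. Hence $|a_B|^2\le\sigma_B$, and

$$\sum_{B\subsetneq J,\ B\text{ all null}}|a_B|^2\le s. \tag{13}$$

*At least two critical indices $i,j$.* Then $\sigma_{\{i,j\}}\ge1>s$, so $J=\{i,j\}$. Lemma 2(ii) gives $D\ge\gamma\ge\gamma\sigma_J/2$.

*Exactly one critical index $i$.* Then $\sigma_J\le2s$. Apply Lemma 2(i) to $V_i$, conditionally on the other variables. By (13), the part of $F$ not containing $v_i$ has second moment at most $s$. Thus $D\ge-Cs$, which suffices.

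*No critical index.* Then $\sigma_J\le|a_J|^2+s$. By (13), $F(V)=V_Ja_J+Z$ with $\mathbb E|Z|^2\le s$. Fix $\lambda\in(0,1)$ with $c'(1-\lambda)^{-2}<c$. Since $|J|\ge2$, inequality (3) gives
$$D\ge\Big(c-\frac{c'}{(1-\lambda)^2}\Big)\theta^{|J|}|a_J|^2-\frac s{\lambda^2}.$$
This suffices, because $a_J=0$ unless $|J|\le d$. ∎

**Lemma 4:** *Let $|B|\le\max\{d,2\}$, and let $F$ and $H$ be multi-affine in $(v_i)_{i\in B}$. Then $\sigma_B(F)\le C\,\mathbb E\,\sigma_B(F+VH)$.*

*Proof:* Each of the two minima in $\sigma_B(F+tH)$ is taken over at most $d+3$ nonnegative polynomials in $t$ of degree at most 4. Let $P$ be one of them, with $P(0)>0$. Write $P(t)=P(0)\prod_k(1-t/r_k)$ over its complex roots.

Let $0<\kappa\le1$ and $|t|\le1$. If $|t-r_k|\ge\kappa$, then $|1-t/r_k|\ge\kappa/2$, as one sees by treating $|r_k|\le2$ and $|r_k|>2$ separately. The density of $V$ is at most $\alpha/2$. Hence $P(V)\ge(\kappa/2)^4P(0)$, except with probability at most $4\alpha\kappa$.

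Take $\kappa=1/(8\alpha(d+3))$. With probability at least $1/2$, this bound then holds for all the polynomials in a given minimum. Taking expectations proves the lemma. ∎

### C. Proof of Theorem 1(a)

Write $X_i=\bar x_i+V_iY_i$. The signs of the $V_i$ do not affect $|f_A|^2$, so the quantities $e_B$ of Appendix A are functions of $Y_B$. Fix $\delta$ so small that $c'+C\delta^{1/3}<c$ in Lemma 1. Define
$$\mathcal E_i=\{e_{\{i\}}>2^{-d}\delta^d\},\qquad p_i=\mathbb P(\mathcal E_i).$$
By Markov's inequality, $\sum_ip_i\le C\varepsilon$. We take $\varepsilon$ so small that all $p_i\le1/2$ and $2^d\varepsilon\le\delta^{d+1}$. Put $o_i=p_i/(1-p_i)$ and $o_J=\prod_{i\in J}o_i$. We consider only sets $J$ with $o_J>0$.

Let $\mathbb E^J$ denote expectation conditional on $\mathcal E_i$ occurring exactly for $i\in J$. Under this conditioning, all the $Y_i$ and $V_i$ remain independent, and the $V_i$ keep their law. Set
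$$D_J=\mathbb E^J\big[c|f|^2-\mathbf 1_{\{|f|\ge1\}}\big].$$
Then

$$c\varepsilon-\mathbb P(|f|\ge1)=\prod_i(1-p_i)\sum_Jo_JD_J. \tag{14}$$

Let $F^J$ be $f$ regarded as a function of $(V_i)_{i\in J}$, with all other variables frozen. Thus $D_J=\mathbb E^JD(F^J)$. Put $S_J=\mathbb E^J\sigma_J(F^J)\ge0$.

*The empty set.* Under $\mathbb E^\emptyset$, the sources are still symmetric and $\alpha$-unimodal about $\bar x_i$. The law of each $Y_i$ has density at most 2 relative to its original law. Hence the new value of $\varepsilon$ is at most $2^d\varepsilon\le\delta^{d+1}$, and the new $e_{\{i\}}$ are at most $\delta^d$. The second part of Lemma 1 gives

$$D_\emptyset\ge\gamma\,\mathbb E^\emptyset|f|^2\ge\gamma S_\emptyset. \tag{15}$$

*Nonempty sets.* Let $B\subsetneq J$. The coefficients of $F^J$ indexed by subsets of $B$ are those of $F^B$ after setting $V_j=0$ for all $j\in J\setminus B$. They do not involve $Y_j$ for these $j$, so they have the same law under $\mathbb E^J$ and $\mathbb E^B$.

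Restore the variables $V_j$ one at a time. Since $F^B$ is affine in each of them, Lemma 4 gives
$$\mathbb E^J\sigma_B(F^J)\le C^{|J\setminus B|}S_B.$$
Combining this with Lemma 3 and (15), we obtain fixed constants $\gamma$ and $C_1$ such that, for every $J$,
$$D_J\ge\gamma S_J-C_1\sum_{B\subsetneq J}C_1^{|J\setminus B|}S_B.$$

*Summation.* Multiply by $o_J$, sum over $J$, and collect the coefficient of each $S_B$:
$$\sum_Jo_JD_J\ \ge\ \Big[\gamma-C_1\Big(\prod_i(1+C_1o_i)-1\Big)\Big]\sum_Bo_BS_B.$$
Since $\sum_io_i\le C\varepsilon$, the bracket is nonnegative for all $\varepsilon$ below a threshold depending only on $\alpha$ and $d$. By (14), this proves (4). ∎

### D. Proof of Theorem 2

For $\alpha=2$, the variable $T^2$ is uniform on $[0,1]$. Hence $\phi/\bar\phi$ has the law of $\sum_nU_nY_n$, where all variables are independent, the $U_n$ are uniform on $[0,1]$, $Y_n\ge0$, and $\sum_n\mathbb EY_n=2\mu$.

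Put $a(y)=(1-1/y)_+$, with $a(0)=0$, and $\chi(y)=y/4-a(y)$. Thus $\chi(y)=y/4$ for $y\le1$, and $\chi(y)=(y-2)^2/(4y)$ for $y\ge1$. We claim that, for fixed $y_n\ge0$,

$$P\triangleq\mathbb P\Big(\sum_nU_ny_n\ge1\Big)\le\sum_na(y_n)+\sum_{n\ne k}\chi(y_n)\,y_k. \tag{16}$$

Averaging (16) and using independence gives
$$\mathbb P(\phi\ge\bar\phi)\le\frac\mu2-(1-2\mu)\sum_n\mathbb E\chi(Y_n)\le\frac\mu2,$$
which is the required upper bound.

To prove (16), let $x=y_1$ be the largest entry. Put $R=\sum_{k\ge2}U_ky_k$ and $r=\mathbb ER$. The case $r=0$ is immediate, so assume $r>0$.

*Case $x\ge1$.* Here
$$P=a(x)+\frac{\mathbb E\min\{R,1\}}x\le a(x)+\sum_{k\ge2}\frac{\mathbb E\min\{U_ky_k,1\}}x.$$
It therefore suffices to show that, for each $y=y_k$,
$$\frac{\mathbb E\min\{Uy,1\}}x\le a(y)+\chi(x)y+\chi(y)x.$$
For $y\le1$, this reduces to $2\le(x-2)^2+x^2$. For $y\ge1$, put $s=x-1$ and $t=y-1$, and multiply by $4xy$. The inequality becomes
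$$2-4st\le2(1-st)^2+2(s-t)^2.$$
Both inequalities hold.

*Case $x<1$.* Put $\bar r=r+x/2$. The right side of (16) equals $\frac14\sum_{n\ne k}y_ny_k$. This is at least $\max\{rx,\,r\bar r\}$, since $\sum_{k\ge2}y_k^2\le2rx$.

The law of $R$ is symmetric and log-concave on $[0,2r]$. It is therefore a mixture of uniform laws on subintervals centered at $r$. The same holds for $U_1x+R$, with $\bar r$ in place of $r$.

- If $r\le1/2$, then $2r-1+x\le2rx$. Convex comparison with the uniform law on $[0,2r]$ gives
$$P\le\frac{\mathbb E(R-1+x)_+}x\le\frac{(2r-1+x)_+^2}{4rx}\le rx.$$
- If $r>1/2$ and $\bar r\le1$, then $P\le1-1/(2\bar r)\le\bar r/2\le r\bar r$.
- If $\bar r>1$, then $P\le\mathbb P(U_1+R\ge1)\le r\le r\bar r$.

This proves (16).

For the lower bound, let $\mu_n$ be the $n$-th term of $\mu$. Take $|h_n|$ constant, and choose $z_n$ so that $Y_n=2$ with probability $\mu_n$ and $Y_n=0$ otherwise. The second moments are then as prescribed, and
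$$\mathbb P(\phi\ge\bar\phi)\ge1-\prod_n\Big(1-\frac{\mu_n}2\Big)\ge1-e^{-\mu/2}.\qquad∎$$
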